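\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[letterpaper,textwidth=5.5in,textheight=9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\nulls}{\mathcal{H}^0}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\fdr}{\mathrm{FDR}}
\newcommand{\fdp}{\mathrm{FDP}}
\newcommand{\FP}{\mathrm{FP}}
\newcommand{\TP}{\mathrm{TP}}
\newcommand{\Ind}{\mathsf{Ind}}
\newcommand{\Dep}{\mathsf{Dep}}
\newcommand{\Phiind}{\Phi_{\mathrm{ind}}}

\title{The optimal trade-off between $\alpha$-death and power\\ in online FDR control with decaying memory}
\author{Claude}
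\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online anomaly detector that controls the decaying memory false discovery rate (FDR) can keep its rejection thresholds above a positive floor. For independent $p$-values, Rebjock et al.\ obtained the floor $\alpha\eta(1-\delta)$, where $\alpha$ is the target, $\delta$ the discount factor and $\eta$ a small smoothing constant. This article determines, as $\delta\to1$ and among all online rules, the exact frontier between the floor and the power on bursts of anomalies. It does so under independence, under conditional super-uniformity, and under local dependence of any finite range. In all these models a rule can match the recall of the offline Benjamini--Hochberg procedure at any level below $\alpha$ while the factor $\eta$ in the floor is raised to the optimal order $1/\log(1/\eta)$. The error guarantees hold in finite samples and concern the FDR itself, not the modified FDR.
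\end{abstract}

\section{Introduction}

A monitoring system receives observations one at a time and must decide at once whether each is anomalous. When a forecaster turns the observations into $p$-values, this is an online multiple testing problem, and a bound on the false discovery rate (FDR)~\cite{BH} guarantees precision without labelled data.

Such a system has two tasks. It must catch an isolated anomaly after a long quiet period, so its thresholds must not tend to zero, a failure known as $\alpha$-death. It must also raise its thresholds when anomalies arrive in a burst. Ramdas et al.~\cite{RYWJ} introduced an FDR in which past decisions are discounted by a factor $\delta$. Rebjock, Kurt, Januschowski and Callot~\cite{RKJC} showed that a version of it, smoothed by a small constant $\eta$, can be controlled with thresholds that never fall below $\alpha\eta(1-\delta)$. Their proof uses independence and monotone thresholds. Under local dependence they control only a ratio of expectations, the mFDR.

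Our main contribution is to find how high the floor can be. Write it as $\theta(1-\delta)$, and ask that bursts be detected with the recall of the offline Benjamini--Hochberg (BH) procedure at level $\kappa$. Under independence we show that this is possible for $\delta$ near $1$ if
\[
\sup_{r\ge0}\ \E\left[\frac{D_\theta+\kappa r}{D_\theta+r+\eta}\right]<\alpha,
\]
where $D_\theta$ has the generalized Dickman distribution. No rule can do it if the inequality is reversed. For $\kappa<\alpha$ and small $\eta$, the best $\theta$ is about $\log\frac{1-\kappa}{1-\alpha}\big/\log\frac1\eta$, in place of $\alpha\eta$.

Our second contribution removes independence and monotonicity. Under conditional super-uniformity, and under local dependence of any sign and any finite range, we control the FDR itself with a positive floor and again find the exact frontier. All our theorems also cover the unsmoothed FDR.

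Section~\ref{sec:problem} sets up the problem and Section~\ref{sec:background} discusses earlier rules. Sections~\ref{sec:ind} and~\ref{sec:dep} treat independent and dependent $p$-values. Section~\ref{sec:num} compares floors numerically and Section~\ref{sec:conclusion} lists what remains open. The proofs are in the appendix.

\section{Problem Formalization: Isolated anomalies and bursts}\label{sec:problem}

\paragraph{Error criterion.}
An online rule chooses its rejection indicator $R_t$ from $p_1,\dots,p_t$ and, possibly, independent randomness. The rules we construct have the form $R_t=\ones\{p_t\le\alpha_t\}$. Let $\nulls$ be the set of true nulls, let $\delta\in(0,1)$, and call $N=1/(1-\delta)$ the memory length. Put
\[
R_\delta(T)=\sum_{t\le T}\delta^{T-t}R_t,\quad
V_\delta(T)=\sum_{t\le T,\,t\in\nulls}\delta^{T-t}R_t,\quad
\fdp_\delta(T)=\frac{V_\delta(T)}{\varphi(R_\delta(T))},
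\]
and $\fdr_\delta(T)=\E[\fdp_\delta(T)]$. We treat both denominators of~\cite{RKJC}: the \emph{smoothed} one, $\varphi(x)=x+\eta$ with $\eta>0$, and the \emph{standard} one, $\varphi(x)=x\vee1$, for which we set $\eta=1$. The constant $I=\int_0^1dx/\varphi(x)$ equals $\log(1+1/\eta)$ and $1$ respectively.

\paragraph{Dependence models.}
Null $p$-values are always super-uniform. In the model $\Ind$ they are independent of each other and of the non-null $p$-values. In the model $\Dep_L$, for an integer $L\ge0$, we only ask that
\begin{equation}\label{eq:dep}
\Prob\{p_t\le u\mid\F^{t-L-1}\}\le u\qquad\text{for all }t\in\nulls,\ u\in[0,1],
\end{equation}
where $\F^t=\sigma(p_1,\dots,p_t)$ is trivial for $t\le0$. Thus $\Dep_0$ is conditional super-uniformity. The local dependence condition of~\cite{ZRJ,RKJC}, that every $p_t$ is independent of $(p_1,\dots,p_{t-L-1})$, implies $\Dep_L$. The \emph{worst-case FDR} of a rule in a model is the supremum of $\fdr_\delta(T)$ over $T$, $\nulls$ and the laws in the model. The rule is \emph{valid} if this is at most $\alpha\in(0,1)$.

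\paragraph{Two measures of power.}
A rule has \emph{floor} $a$ if it rejects whenever $p_t\le a$. Throughout, $a=\theta/N\in(0,1)$ and $\kappa\in(0,1)$.

In a \emph{burst}, hypotheses are drawn independently of each other and of the past. Each is non-null with probability $\pi\in(0,1)$, null $p$-values are uniform, and non-null ones have c.d.f.\ $F_1$. We assume that $F_1$ is continuous and concave, with $F_1(0)=0$ and $F_1(u)/u\to\infty$ as $u\to0$. Gaussian mean shifts are an example. Let $F(u)=(1-\pi)u+\pi F_1(u)$. The ratio $F(u)/u$ decreases strictly from $\infty$ to $1$, so $\kappa F(u)=u$ has one positive root $u_\kappa$. The limiting recall of offline BH at level $\kappa$ is $F_1(u_\kappa)$~\cite{GW}.

A family of rules indexed by $\delta$ has \emph{burst level} $\kappa$ if, for all such $(\pi,F_1)$ and all $x>0$,
\[
\liminf_{\delta\to1}\ \inf\ \Prob\{R_t=1\mid t\notin\nulls\}\ \ge\ F_1(u_\kappa).
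\]
Here the burst starts at time $s+1$, and the infimum is over $s\ge0$, the values of $p_1,\dots,p_s$, and $t\ge s+xN$. So, whatever came before, the rule catches up with BH in a time that is short compared with its memory.

A pair $(\theta,\kappa)$ is \emph{achievable} in a model if some family of rules has floor $\theta/N$, has burst level $\kappa$, and is valid for all $\delta$ close enough to $1$.

\section{Background: Online FDR control with memory decay}\label{sec:background}

\paragraph{Oracle rules.}
Online FDR control goes back to $\alpha$-investing~\cite{FS} and \textsc{lord}~\cite{JM}. Ramdas et al.~\cite{RYWJ} derived such rules by keeping an estimate of the FDP below $\alpha$. The main result of~\cite{RKJC}, their Proposition~1, is of this type: thresholds that are non-decreasing in the past rejections and satisfy
\begin{equation}\label{eq:old}
\sum_{t\le T}\delta^{T-t}\alpha_t\le\alpha\,\varphi(R_\delta(T))
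\end{equation}
give $\fdr_\delta(T)\le\alpha$. It is stated under conditional super-uniformity, but the proof invokes a lemma for independent $p$-values. Corollary~\ref{cor:dep} shows that conditional super-uniformity alone is not enough.

\paragraph{Dependent $p$-values.}
Without discounting, Zrnic et al.~\cite{ZRJ} control the mFDR under local dependence by delaying rewards, and Fisher~\cite{Fisher} obtains the FDR when the dependence is also positive. SupLORD~\cite{XR22} controls the FDR under conditional super-uniformity, and e-LOND~\cite{XR24} and its refinements~\cite{XFR} do so under arbitrary dependence. With discounting, mem-e-LORD~\cite{eGAI} needs only conditional validity. Kuang et al.~\cite{SCORE} extend their overshoot refunds to decaying memory.

\paragraph{Limitations of existing rules.}
A positive floor is incompatible with the undiscounted FDR, since it forces a false rejection under the global null; see~\cite{Hao} for a related regret analysis. The rule mem-e-LORD targets the stricter ratio $V_\delta/R_\delta$. Its budget $\sum_t\alpha_t/(\delta R_\delta(t-1)+1)\le\alpha$ implies $\sum_t\alpha_t\le\alpha N$, so it has no floor. The moving-window rules of Lu et al.~\cite{MART} recover from $\alpha$-death but need the true labels as feedback. Finally, condition~\eqref{eq:old} on a long run without rejections forces $\theta\le\alpha\eta$, however small the rewards are. We know of no earlier result on the best possible floor.

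\section{Circumventing $\alpha$-death optimally}\label{sec:ind}

\paragraph{A sharper oracle.}
Condition~\eqref{eq:old} ignores that a false rejection also enlarges the denominator. The leave-one-out argument of~\cite{JM,RYWJ} can take this into account. Let $\gamma_1,\gamma_2,\ldots\ge0$ sum to at most $1$.

\begin{proposition}\label{prop:oracle}
In the model $\Ind$, let $\alpha_t$ be a coordinatewise non-decreasing function of $R_1,\dots,R_{t-1}$. Then
\begin{equation}\label{eq:oracle}
\fdr_\delta(T)\le\E\sum_{t\le T}\frac{\delta^{T-t}\alpha_t}{\varphi\big(R_\delta(T)+\delta^{T-t}(1-R_t)\big)}.
\end{equation}
In particular, the thresholds $\alpha_t=\big(a+\kappa\sum_{s<t}\delta^{t-s}\gamma_{t-s}R_s\big)\wedge1$ give
\begin{equation}\label{eq:lin}
\fdr_\delta(T)\le\sup_{r\ge0}\left[\frac{\kappa r}{\varphi(r)}+\theta\int_0^1\frac{dx}{\varphi(r+x)}\right]+2a\le\kappa+\theta I+2a.
\end{equation}
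\end{proposition}

The proof is in Appendix~\ref{app:oracle}. Under~\eqref{eq:old} the sum in~\eqref{eq:oracle} is at most $\alpha$, so the guarantee of~\cite{RKJC} under independence is a special case.

\paragraph{Credited rejections.}
In the rule above, a false rejection caused by the floor earns a reward, which can cause further false rejections. To reach the optimum we pay rewards only when recent rejections are numerous. Fix $K\ge\eta\vee1$, put $\Lambda=2+\log(K/\eta)$, and let
\[
C_t=R_t\ones\{R_\delta(t)\ge K\}
\]
indicate a \emph{credited} rejection. A minimum number of rejections also appears, for another purpose, in SupLORD~\cite{XR22}. We consider thresholds $\alpha_t=a+\beta_t\in[a,1]$ such that
\begin{equation}\label{eq:budget}
\sum_{s\le t}\delta^{2(t-s)}\beta_s\le\kappa\sum_{s\le t-L-1}\delta^{2(t-s)}C_s\qquad\text{for all }t.
\end{equation}
The floor is not charged to this budget. The delay $L$ is that of~\cite{ZRJ}, and is $0$ under independence.

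The cost of the floor is measured as follows. An \emph{$L$-sequence} is a finite sequence $\xi_1,\dots,\xi_n$ of Bernoulli$(a)$ variables in which $\xi_t$ is independent of $(\xi_1,\dots,\xi_{t-L-1})$. A $0$-sequence is i.i.d. Define
\[
\M_L^\delta(g)=\sup\ \E\,g\Big(\sum_{t\le n}\delta^{n-t}\xi_t\Big),
\qquad
G_r(x)=\frac{x+\kappa r}{\varphi(x+r)},
\]
with the supremum over $L$-sequences of all lengths. The number $G_r(x)$ is the FDP when false rejections of total weight $x$ are added to a burst of remaining weight $r$, of which a fraction $\kappa$ is false.

\begin{theorem}\label{thm:ind}
In the model $\Ind$, let $\alpha_t$ be a coordinatewise non-decreasing function of $C_1,\dots,C_{t-1}$, and assume~\eqref{eq:budget}. Then, for all $\delta$ and $T$,
\[
\fdr_\delta(T)\le\sup_{r\ge0}\M_0^\delta(G_r)+\frac{4\theta\Lambda}{K}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:ind}. For a concrete rule, cut time into consecutive blocks of length $h=L\vee\lceil N^{2/3}\rceil$. Let $n_k$ be the number of credited rejections in block $k$, with $n_k=0$ for $k\le0$, and set
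\begin{equation}\label{eq:block}
\alpha_t=\Big(a+\kappa\,\delta^{6h}\,\frac{n_{k-2}}{h}\Big)\wedge1\qquad\text{for $t$ in block $k$.}
\end{equation}

\begin{proposition}\label{prop:block}
Rule~\eqref{eq:block} satisfies~\eqref{eq:budget}. For fixed $\theta>0$, $K$ and $L$, it has burst level $\kappa$.
\end{proposition}

The proof is in Appendix~\ref{app:block}.

\paragraph{The frontier.}
Let $D_\theta=\sum_ie^{-s_i}$, where the $s_i$ form a Poisson process of rate $\theta$ on $(0,\infty)$. This variable has mean $\theta$ and the generalized Dickman distribution~\cite{PW}. Define
\[
\Phiind(\theta,\kappa)=\sup_{r\ge0}\E\,G_r(D_\theta).
\]

\begin{theorem}\label{thm:frontind}
If $\Phiind(\theta,\kappa)<\alpha$, then rule~\eqref{eq:block} with a large enough constant $K$ achieves $(\theta,\kappa)$ in the model $\Ind$. Conversely, every family of rules with floor $\theta/N$ and burst level $\kappa$ has worst-case FDR at least $\Phiind(\theta,\kappa)-o(1)$ as $\delta\to1$. Hence $(\theta,\kappa)$ is not achievable if $\Phiind(\theta,\kappa)>\alpha$.
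\end{theorem}

The proof is in Appendix~\ref{app:front}. The least favourable stream is a burst followed by a long quiet period.

\begin{corollary}\label{cor:ind}
Consider the smoothed FDR in the model $\Ind$.
\begin{enumerate}
\item[(i)] For fixed $\kappa<\alpha$ and $\eta\to0$, the supremum of the achievable $\theta$ is
\[
(1+o(1))\,\frac{\log\frac{1-\kappa}{1-\alpha}}{\log(1/\eta)}.
\]
\item[(ii)] All pairs with $\theta<\alpha\eta/(1-\alpha)$ and $\kappa<\alpha$ are achievable. Burst level $\kappa=\alpha$ requires $\theta\le\alpha\eta/(1-\alpha)$.
\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{app:cor}. The floor of~\cite{RKJC} can therefore be raised by at most a factor $1/(1-\alpha)$ at $\kappa=\alpha$. At every smaller $\kappa$ it can be raised by a factor that is unbounded as $\eta\to0$.

\section{Local and arbitrary dependency}\label{sec:dep}

The same budget controls the FDR without independence or monotonicity.

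\begin{theorem}\label{thm:dep}
Let~\eqref{eq:dep} hold for some filtration $(\F^t)$ to which the $R_t$ are adapted. Let $\alpha_t$ be $\F^{t-L-1}$-measurable, and assume~\eqref{eq:budget}. Then, for all $\delta$ and $T$,
\[
\fdr_\delta(T)\le\sup_{r\ge0}\M_L^\delta(\kappa\vee G_r)+\sqrt{\frac{(L+1)\kappa\Lambda}{K}}+e_K,
\]
where $e_K=\theta\Lambda/K$ for the smoothed FDR and $e_K=2\theta/\sqrt K+aL$ for the standard FDR. The supremum is at most $\kappa+(1-\kappa)(\theta I+a)$.
\end{theorem}

The proof is in Appendix~\ref{app:dep}. Dependence changes the main term in two ways. A burst may start exactly when the floor has produced few errors, which replaces $G_r$ by $\kappa\vee G_r$. Small null $p$-values may also come in clusters of up to $L+1$, which replaces $\M^\delta_0$ by $\M^\delta_L$.

To describe the limit, take a non-decreasing Lipschitz function $g:[0,\infty)\to[0,1]$ and solve
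\begin{equation}\label{eq:ode}
v(0,y)=g(y),\qquad
\partial_sv(s,y)=\theta\max_{1\le k\le L+1}\frac{v(s,y+ke^{-s})-v(s,y)}{k},
\end{equation}
where $k$ runs over integers. Put $\M_L(g)=\lim_{s\to\infty}v(s,0)$, which exists by Lemma~\ref{lem:limit}, and
\[
\Phi_L(\theta,\kappa)=\sup_{r\ge0}\M_L(\kappa\vee G_r).
\]
For $L=0$ this is $\sup_r\E[\kappa\vee G_r(D_\theta)]$.

\begin{theorem}\label{thm:frontdep}
For every finite $L\ge0$, Theorem~\ref{thm:frontind} holds in the model $\Dep_L$ with $\Phi_L$ in place of $\Phiind$.
\end{theorem}

\begin{corollary}\label{cor:dep}
\begin{enumerate}
\item[(i)] In every model $\Dep_L$, a pair with $\kappa+(1-\kappa)\theta I<\alpha$ is achievable. This is sharp to first order: $\Phi_L=(1+o(1))(\kappa+\theta I)$ as $\theta,\kappa\to0$, uniformly in $L$.
\item[(ii)] Corollary~\ref{cor:ind}(i) also holds in $\Dep_0$, with the same constant.
\item[(iii)] No pair with $\theta>0$ and $\kappa=\alpha$ is achievable in $\Dep_0$. Moreover, some monotone rule satisfying~\eqref{eq:old} fails to control the smoothed FDR under conditional super-uniformity.
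\end{enumerate}
\end{corollary}

The proofs are in Appendices~\ref{app:front} and~\ref{app:cor}. For the standard FDR, the explicit rule of~\cite{RKJC} has floor $\theta/N$ and reward coefficient $\kappa$ with $\theta+\kappa=\alpha$. That line lies strictly inside the region in (i), although (i) allows local dependence.

Some restriction on the dependence is needed.

\begin{proposition}\label{prop:arb}
Under arbitrary dependence, the constant threshold $a$ gives $\fdr_\delta(T)\le\theta I+a$. Every family of rules with a positive burst level has worst-case FDR tending to $1$ as $\delta\to1$.
\end{proposition}

The proof is in Appendix~\ref{app:arb}.

\section{Numerical comparison}\label{sec:num}

The table lists values of $\theta$ that the bounds certify for $\alpha=0.1$ and $\kappa=0.05$.

\begin{center}
\small
\begin{tabular}{lccccc}
\hline
 & standard & $\eta=1$ & $\eta=0.1$ & $\eta=0.01$ & $\eta=0.001$\\
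\hline
\cite{RKJC}, $\Ind$ & 0.050 & 0.100 & 0.010 & 0.001 & 0.0001\\
Prop.~\ref{prop:oracle}, $\Ind$, $\delta\ge0.99$ & 0.070 & 0.140 & 0.040 & 0.018 & 0.0110\\
Cor.~\ref{cor:dep}(i), $\Dep_L$, $\delta$ near $1$ & 0.052 & 0.075 & 0.021 & 0.011 & 0.0076\\
\hline
\end{tabular}
\end{center}

The smoothed rule of~\cite{RKJC} allows the larger reward coefficient $0.1$, but condition~\eqref{eq:old} gives no higher floor when that coefficient is lowered. For the second row, the supremum in~\eqref{eq:lin} equals $\sup_{0<y\le1/\eta}[\kappa(1-\eta y)+\theta\log(1+y)]$ in the smoothed case. In the standard case it equals $\kappa+\theta\log2$ when $\kappa\ge\theta/2$.

\section{Conclusion, Limitations, and Future Work}\label{sec:conclusion}

We have found the frontier between the floor and the power on bursts under independence and under each finite range of dependence. One rule, with rewards paid only for credited rejections, attains all of these frontiers.

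The error bounds hold for every $\delta$, but optimality is a statement about $\delta\to1$, and we do not decide the boundary case $\Phi=\alpha$. Rejections are credited only if $K<N$, and the square-root term in Theorem~\ref{thm:dep} calls for a large $K$. The rules for dependent data are therefore suited to long memories, whereas Proposition~\ref{prop:oracle} is already useful at $\delta=0.99$. The converse in Theorem~\ref{thm:frontdep} lets non-null $p$-values depend on the remote past, so the frontier could be higher under the narrower local dependence condition of~\cite{ZRJ,RKJC}. We have not treated rules that estimate the proportion of nulls, and we report no experiments.

\appendix

\section{Omitted proofs}

We have $x\vee\eta\le\varphi(x)\le x+\eta$. The function $\psi(v,u)=v/\varphi(v+u)$ is non-decreasing in $v$, non-increasing in $u$, and $1/\eta$-Lipschitz in each. Hence $G_r(x)=\psi(x+\kappa r,(1-\kappa)r)$ is non-decreasing in $x$ and $1/\eta$-Lipschitz in each of $x$ and $r$. Writing $x+\kappa r=\kappa(x+r)+(1-\kappa)x$ gives
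\begin{equation}\label{eq:G}
\kappa\vee G_r\le\kappa+(1-\kappa)G_0,\qquad |G_r(x)-\kappa|\le(x+\eta)/r.
\end{equation}
Since $\delta^j\le e^{-j/N}$, every non-decreasing $f\ge0$ satisfies
\begin{equation}\label{eq:sum}
\sum_{j\ge0}f(\delta^j)\le f(1)+N\int_0^1f(x)\,\frac{dx}{x}.
\end{equation}
In the upper bounds we fix $T$, restrict all sums to $1\le t\le T$, and write
\[
w_t=\delta^{T-t},\qquad m_t=\sum_{s\le t}w_sR_s=w_tR_\delta(t),\qquad c_t=\sum_{s\le t}w_sC_s,
\]
with $m_t=c_t=0$ for $t\le0$. The sequence $m_t$ is non-decreasing, $m_T=R_\delta(T)$, and $C_t=1$ implies $m_t\ge Kw_t$.

\begin{lemma}\label{lem:budget}
Condition~\eqref{eq:budget} implies
\[
\sum_tw_t\beta_t\le\kappa c_T
\qquad\text{and}\qquad
\sum_t\frac{w_t^2\beta_t}{\varphi(m_{t-L-1})^2}\le\frac{\kappa\Lambda}{K}.
\]
\end{lemma}

\begin{proof}
Multiplied by $w_t^2$, condition~\eqref{eq:budget} reads $\sum_{s\le t}w_s^2\beta_s\le\kappa\sum_{s\le t-L-1}w_s^2C_s$. Summation by parts gives $\sum_tw_t^2\beta_tz_{t-L-1}\le\kappa\sum_sw_s^2C_sz_s$ for every non-negative non-increasing sequence $z$. The choice $z_s=1/w_s$ proves the first claim, because $z_t\le z_{t-L-1}$.

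For the second, take $z_s=\varphi(m_s)^{-2}$. If $C_s=1$, then $w_s\le1\wedge(m_s/K)$, so $w_sz_s\le f(m_s)$ with
\[
f(x)=\min\Big\{\frac1{K(x\vee\eta)},\ \frac1{x^2}\Big\}.
\]
In that case also $w_s=m_s-m_{s-1}$. As $f$ is non-increasing,
\[
\sum_sw_s^2C_sz_s\le\int_0^\infty f\le\int_0^K\frac{dx}{K(x\vee\eta)}+\frac1K=\frac\Lambda K.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:oracle}}\label{app:oracle}

Fix a null $t$ and condition on the other $p$-values. Then $\alpha_t$ is fixed, and $m_T$ takes one value $m^1$ if $R_t=1$ and another value $m^0$ if $R_t=0$. By monotonicity and induction on time, a rejection at $t$ removes no later rejection. So $m^1\ge m^0+w_t$, and in both cases $m^1\ge m_T+w_t(1-R_t)$. The conditional mean of $R_t/\varphi(m_T)$ is at most $\alpha_t/\varphi(m^1)$. Multiplying by $w_t$ and summing proves~\eqref{eq:oracle}.

For the explicit thresholds put $r=m_T$. The rewards contribute at most $\kappa r/\varphi(r)$ to the sum in~\eqref{eq:oracle}. The floor contributes at most $ar/\varphi(r)\le a$ at the rejection times, and at most $a\sum_j\delta^j/\varphi(r+\delta^j)$ at the other times. Apply~\eqref{eq:sum} to this last sum. \qed

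\subsection{Proof of Theorem~\ref{thm:ind}}\label{app:ind}

\paragraph{Separating the floor.}
Take independent Bernoulli$(a)$ variables $\xi_t$ and uniform variables $W_t$, independent of the non-null $p$-values. Let $U_t=aW_t$ if $\xi_t=1$, and $U_t=a+(1-a)W_t$ otherwise. Each $U_t$ is uniform. We may represent each null $p$-value as $p_t=Q_t(U_t)$, where $Q_t$ is its quantile function. Super-uniformity gives $p_t\ge U_t$.

Put $B=\sum_{t\in\nulls}w_tR_t\xi_t$. For a null $t$ we have $R_t(1-\xi_t)\le\ones\{a<U_t\le\alpha_t\}$ almost surely. As in Appendix~\ref{app:oracle}, the mean of $R_t(1-\xi_t)/\varphi(m_T)$ given the other $p$-values is at most $\beta_t/\varphi(m^1)\le\beta_t/\varphi(m_T)$. Lemma~\ref{lem:budget} then yields
\begin{equation}\label{eq:Xi}
\fdr_\delta(T)\le\E\,\Xi,\qquad\text{where }\ \Xi=\frac{B+\kappa c_T}{\varphi(m_T)}\le2.
\end{equation}

\paragraph{A stopping time.}
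The difficulty is that $c_T$ depends on $\xi$. We find a time after which $\xi$ no longer affects $c_T$, and before which it carries little weight.

Condition on all $W_t$ and on the non-null $p$-values. For $0\le s\le T$, let \emph{run $s$} be the execution of the rule with $\xi_t$ replaced by $0$ for all $t>s$. It agrees with the actual run up to time $s$. Let $R^{(s)}_\delta(t)$ be its discounted count, and let $\sigma(s)$ be the last $t\le T$ with $R^{(s)}_\delta(t)\ge K/2$, or $0$ if there is none. Then $\sigma(s)$ is a function of $\xi_1,\dots,\xi_s$. It is non-decreasing in $s$, because raising a $\xi_t$ cannot raise a $p$-value and the rule is monotone. Define
\[
s_0=\big(T-\lceil N\log(K/\eta)\rceil\big)\vee0,\quad
\tau=\min\{s\ge s_0:\sigma(s)\le s\},\quad
Z=\sum_{t>s_0}\xi_t.
\]
Then $\tau\le T$ is a stopping time for $\xi$.

If $\tau>s_0$, then $\tau\ge\sigma(\tau)\ge\sigma(\tau-1)\ge\tau$. So $R_\delta(\tau)\ge K/2$ and $m_T\ge w_\tau K/2$. Hence the terms of $B$ with $s_0<t\le\tau$ contribute at most $2Z/K$ to $\Xi$. If $\tau=s_0$, there are no such terms.

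Suppose that $Z\le K/2$. We claim that $C_t=0$ for all $t>\tau$. This holds in run $\tau$, where the count stays below $K/2$ after $\tau$. If it holds in the actual run before time $t$, then the two runs have the same thresholds up to time $t$. Their decisions in $(\tau,t]$ can then differ only where $\xi=1$, so $R_\delta(t)<K/2+Z\le K$. The claim follows by induction.

Thus $c_T=c_\tau$ when $Z\le K/2$. If $B_+$ is the part of $B$ after $\tau$, then $m_T\ge c_\tau+B_+$, so $(B_++\kappa c_T)/\varphi(m_T)\le G_{c_\tau}(B_+)$. When $Z>K/2$ we have $\Xi\le2\le4Z/K$. In both cases,
\[
\Xi\le G_{c_\tau}\Big(\sum_{t>\tau}w_t\xi_t\Big)+\frac{4Z}{K}+\frac1\eta\sum_{t\le s_0}w_t\xi_t.
\]
Given the history of $\xi$ up to $\tau$, the number $c_\tau$ is fixed and the later $\xi_t$ are i.i.d. So the first term has mean at most $\sup_r\M_0^\delta(G_r)$. Also $\E Z\le\theta(1+\log(K/\eta))$, and the last term has mean at most $\theta/K$ by the choice of $s_0$. These two errors add up to at most $4\theta\Lambda/K$. \qed

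\subsection{Proof of Proposition~\ref{prop:block}}\label{app:block}

If $t$ is in block $k$ and $s$ is in block $k-2$, then $L<t-s<3h$. So $\beta_t\le(\kappa/h)\sum_s\delta^{2(t-s)}C_s$, with the sum over block $k-2$. Each $s$ serves $h$ values of $t$, which gives~\eqref{eq:budget}.

Fix a burst law, $x\le1/2$ and $0<u<u_\kappa$. The threshold $\alpha_t$ is independent of the $t$-th label and $p$-value. It is therefore enough to show that $\Prob\{\alpha_t\ge u\}\to1$, uniformly over the earlier history, when the last $M=\lfloor xN\rfloor$ times up to $t$ belong to the burst. Split these times into thirds, and let $t$ lie in block $k$.

Since $F(a)/a\to\infty$, we have $NF(a)\to\infty$. With probability tending to $1$, the first third contains at least $2K$ $p$-values below $a$. As $\delta^M\ge1/2$, every rejection in the other two thirds is then credited. Also with probability tending to $1$, some block inside the second third, with the same parity as $k$, contains a $p$-value below $a$. Let $k_0$ be the first such block. We work on these two events.

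Put $\kappa'=\kappa\delta^{6h}$, which tends to $\kappa$. Choose $\lambda>1$ with $\kappa F(u)>\lambda^2u$. By concavity, for $\delta$ near $1$ we have $\kappa'F(y)\ge\lambda^2y$ for all $y\le u$. Let
\[
x_j=\kappa'n_{k_0+2j}/h,\qquad y_j=(\lambda^j\kappa'/h)\wedge u,
\]
so that $x_0\ge y_0$. If $x_j\ge y_j$ and $k_0+2j+2\le k-2$, then $n_{k_0+2j+2}$ conditionally dominates a binomial variable with mean $\mu_j=hF(y_j)$. By Chebyshev's inequality it is at least $\mu_j/\lambda$, except with probability at most $(1-1/\lambda)^{-2}/\mu_j$. In that case $x_{j+1}\ge\lambda y_j\ge y_{j+1}$.

We check that $\sum_{j\le N/h}1/\mu_j\to0$. The terms with $y_j<u$ satisfy $1/\mu_j\le\lambda^{-j}$, and each tends to $0$ because $F(y)/y\to\infty$. Their sum tends to $0$ by dominated convergence. The other terms total $O(N/h^2)=o(1)$.

The last third contains of order $N^{1/3}$ blocks, while $y_j=u$ after $O(\log h)$ steps. Hence $\kappa'n_{k-2}/h\ge u$ with probability tending to $1$. \qed

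\subsection{Proof of Theorem~\ref{thm:dep}}\label{app:dep}

\paragraph{Separating the floor.}
Let $W_t$ be i.i.d.\ uniform variables independent of the filtration, and put $\G^t=\F^t\vee\sigma(W_1,\dots,W_t)$. For a null $t$ let $q_t=\Prob\{R_t=1\mid\F^{t-L-1}\}\le\alpha_t$. Set $U_t=q_tW_t$ if $R_t=1$, and $U_t=q_t+(1-q_t)W_t$ otherwise. For a non-null $t$ set $U_t=W_t$. Each $U_t$ is $\G^t$-measurable, uniform, and independent of $\G^{t-L-1}$. So $\xi_t=\ones\{U_t\le a\}$ is an $L$-sequence. For null $t$, $R_t=1$ implies $U_t\le\alpha_t$.

Define $B$ and $\Xi$ from these $\xi_t$ as in~\eqref{eq:Xi}. Let $Y_t=\ones\{a<U_t\le\alpha_t\}-\beta_t$ for null $t$, and $Y_t=0$ otherwise. By Lemma~\ref{lem:budget},
\[
\fdp_\delta(T)\le\Xi+\frac{|\sum_tw_tY_t|}{\varphi(m_T)}.
\]

\paragraph{The martingale term.}
We use the argument behind the H\'ajek--R\'enyi--Chow inequality~\cite{Chow}. Let $X_t$ be the sum of $w_sY_s$ over $s\le t$ with $s\equiv t$ modulo $L+1$, and put $t'=t-L-1$. Given $\G^{t'}$, the variable $Y_t$ has mean $0$ and variance at most $\beta_t$. Since $m_t\ge m_{t'}$,
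\[
\E\frac{X_t^2}{\varphi(m_t)^2}\le\E\frac{X_{t'}^2}{\varphi(m_{t'})^2}+\E\frac{w_t^2\beta_t}{\varphi(m_{t'})^2}.
\]
Iterate in each of the $L+1$ residue classes. The Cauchy--Schwarz inequality and Lemma~\ref{lem:budget} give
\[
\E\frac{(\sum_tw_tY_t)^2}{\varphi(m_T)^2}\le\frac{(L+1)\kappa\Lambda}{K}.
\]
This yields the square-root term. It remains to bound $\E\,\Xi$.

\paragraph{Smoothed denominator.}
Write $B=B'+B''$, where $B''$ collects the credited rejections. By~\eqref{eq:sum},
\[
\E\frac{B''}{\varphi(m_T)}\le a\sum_t\frac{w_t}{\varphi(Kw_t)}\le\frac{\theta\Lambda}{K}.
\]
Since $m_T\ge B'+c_T$, the rest of $\Xi$ is at most
\[
\frac{B'+\kappa c_T}{(B'+\eta)+c_T}\le\kappa\vee G_0(B')\le\kappa\vee G_0\Big(\sum_tw_t\xi_t\Big),
\]
whose mean is at most $\M_L^\delta(\kappa\vee G_0)$.

\paragraph{Standard denominator.}
Let $s$ be the last time with $w_s<K^{-1/2}$, or $0$ if there is none. Put $D_-=\sum_{t\le s+L}w_t\xi_t$ and $D_+=\sum_{t>s+L}w_t\xi_t$. If a rejection after $s$ is credited, then $m_T\ge\sqrt K$, so $\Xi\le\kappa+D_-+D_+/\sqrt K$. Otherwise $c_T=c_s$. Since $m_T$ is at least $c_s$ plus the part of $B$ after $s+L$, we then have $\Xi\le D_-+G_{c_s}(D_+)$. In both cases,
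\[
\Xi\le\big(\kappa\vee G_{c_s}(D_+)\big)+D_-+D_+/\sqrt K.
\]
Given $\G^s$, the number $c_s$ is fixed and $(\xi_t)_{t>s+L}$ is an $L$-sequence. Also $\E D_-\le\theta/\sqrt K+aL$ and $\E D_+\le\theta$. This gives the stated bound.

Finally, $G_0(\sum_tw_t\xi_t)\le\sum_t\xi_tw_t/\varphi(w_t)$. By~\eqref{eq:sum}, any indicators with means at most $a$ satisfy
\begin{equation}\label{eq:floor}
\E\,G_0\Big(\sum_tw_t\xi_t\Big)\le\theta I+a.
\end{equation}
Together with~\eqref{eq:G}, this proves the last assertion. \qed

\subsection{Proofs of Theorems~\ref{thm:frontind} and~\ref{thm:frontdep}}\label{app:front}

\begin{lemma}\label{lem:limit}
Let $g:[0,\infty)\to[0,1]$ be non-decreasing and Lipschitz. Then $\M_L(g)$ is well defined, $\M_L^\delta(g)\to\M_L(g)$ as $\delta\to1$, and $\M_0(g)=\E g(D_\theta)$. For $g=G_r$ and $g=\kappa\vee G_r$, the convergence is uniform in $r$.
\end{lemma}

\begin{proof}
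Work in the space of bounded uniformly continuous functions of $y$, with the supremum norm. The right side of~\eqref{eq:ode} is continuous in $s$ and $2\theta$-Lipschitz in $v(s,\cdot)$. So there is a unique solution, and on bounded intervals it is the limit as $\varepsilon\to0$ of the Euler scheme $v_0=g$,
\[
v_{j+1}(y)=\max_{1\le k\le L+1}\Big[\Big(1-\frac{\theta\varepsilon}k\Big)v_j(y)+\frac{\theta\varepsilon}k\,v_j(y+ke^{-j\varepsilon})\Big].
\]
For $\theta\varepsilon\le1$, each $v_j$ is non-decreasing with values in $[0,1]$, and $v_{j+1}\ge v_j$. Hence $v(s,0)$ increases to a limit. For $L=0$, equation~\eqref{eq:ode} is solved by $v(s,y)=\E g(y+\sum_{s_i\le s}e^{-s_i})$, so the limit is $\E g(D_\theta)$.

Fix $\varepsilon$ and an integer $J$, and put $S=J\varepsilon$ and $M=\lfloor\varepsilon N\rfloor$. Adding independent terms at the front of an $L$-sequence cannot lower its discounted sum, so we may assume that its length is at least $JM$. Divide the last $JM$ times into blocks of length $M$, numbered backwards from $0$ to $J-1$. Let $\nu_j$ count the ones in block $j$, leaving out its first $L$ times. The discounted sum differs in $L^1$ from $\sum_je^{-j\varepsilon}\nu_j$ by at most $\theta(S\varepsilon+e^{-S})+o(1)$.

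Given the blocks that precede it in time, $\nu_j$ has mean at most $\theta\varepsilon$. The event $\nu_j>L+1$ needs two ones more than $L$ apart, so it has conditional probability at most $\theta^2\varepsilon^2$. Therefore the conditional mean of $v_j(y+\nu_je^{-j\varepsilon})$ is at most $v_{j+1}(y)+\theta^2\varepsilon^2$.

For the reverse bound, build a sequence block by block. At the start of block $j$ let $y=\sum_{i>j}e^{-i\varepsilon}\nu_i$, and take the maximizing $k$ in $v_{j+1}(y)$. Cut the block into runs of $k$ times, the last possibly shorter, and repeat one fresh Bernoulli$(a)$ variable along each run. This is an $L$-sequence because $k\le L+1$. The conditional probability that $\nu_j\ge k$ is at least $\theta\varepsilon/k-\theta^2\varepsilon^2-o(1)$. So the same conditional mean is at least $v_{j+1}(y)-\theta^2\varepsilon^2-o(1)$.

Induction over the blocks gives $\limsup_{\delta\to1}|\M_L^\delta(g)-v_J(0)|=O(S\varepsilon+e^{-S})$. Let $\varepsilon\to0$ with $S$ fixed, and then $S\to\infty$. Uniformity in $r$ follows from the Lipschitz property in $r$ and the second bound in~\eqref{eq:G}, since every discounted sum has mean at most $\theta$.
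\end{proof}

\paragraph{Achievability.}
Rule~\eqref{eq:block} meets the hypotheses of Theorems~\ref{thm:ind} and~\ref{thm:dep}. By Lemma~\ref{lem:limit}, the main terms of their bounds tend to $\Phiind$ and $\Phi_L$. If the relevant limit is below $\alpha$, fix $K$ so large that the terms involving $K$ total less than the gap. The rule is then valid for all $\delta$ near $1$, and Proposition~\ref{prop:block} gives its burst level.

\paragraph{What a burst forces.}
For the converses, take any family with burst level $\kappa$. Fix $\pi\in(0,1)$ and put
\[
b=\frac{\kappa\pi}{1-\kappa+\kappa\pi},\qquad F_1(u)=\sqrt{u/b}\wedge1,\qquad\kappa_\pi=(1-\pi)\kappa.
\]
Then $\kappa F(b)=b$, so $u_\kappa=b$ and $F_1(u_\kappa)=1$.

\begin{lemma}\label{lem:burst}
Fix $x\in(0,1]$. Consider this burst on the times $(s,s+M]$, where $M=\lfloor xN\rfloor$, and put $A=F(b)\sum_{j=0}^{M-1}\delta^j$. Let $\FP$ and $\TP$ count its false and true rejections, discounted to time $s+M$. Uniformly in $s$ and $p_1,\dots,p_s$,
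\begin{equation}\label{eq:miss}
\E\sum_{s<t\le s+M}\delta^{s+M-t}\ones\{p_t\le b,\ R_t=0\}=o(A),
\end{equation}
and $\FP\ge(\kappa_\pi-o_P(1))A$ and $\TP\le(1-\kappa_\pi+o_P(1))A$.
\end{lemma}

\begin{proof}
The density of $F_1$ is at least $1/(2b)$ on $[0,b]$, and the rule does not see the labels. Hence
\[
\Prob\{p_t\le b,\ R_t=0\}\le(\pi+2b)\,\Prob\{R_t=0\mid t\notin\nulls\}.
\]
For each $x'>0$ this tends to $0$ uniformly over $t\ge s+x'N$. The earlier times have total weight at most $x'N$, and $A$ is of order $N$, so~\eqref{eq:miss} follows. By Chebyshev's inequality, the discounted numbers of nulls with $p_t\le b$ and of non-nulls, divided by $A$, tend in probability to $(1-\pi)b/F(b)=\kappa_\pi$ and $\pi/F(b)=1-\kappa_\pi$.
\end{proof}

The streams below have random labels and lie in the stated model given the labels. Their mean FDP is thus a lower bound on the worst-case FDR.

We shall also use the following observation. Suppose that rejections of weights $v$ and $u$ are known to be false and true. Suppose that each further rejection is conditionally false with probability $1-\pi$, and that these have total weight $y$. Then the conditional mean of the FDP is
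\begin{equation}\label{eq:blind}
\frac{v+(1-\pi)y}{\varphi(v+u+y)}\ge(1-\pi)\psi(v+y,u)\ge(1-\pi)\psi(v,u).
\end{equation}

\paragraph{Converse under independence.}
Assume that the family also has floor $\theta/N$, and fix $r>0$. Start with the burst of Lemma~\ref{lem:burst} for $x=1$. Follow it by $n$ nulls, where $n$ is minimal with $\delta^nA\le r$. Then $\delta^nA\to r$ and $\delta^n\to0$.

To generate these nulls, take an $L$-sequence $\xi_1,\dots,\xi_n$ independent of the burst. Given $\xi$, draw the $p$-values independently, uniform on $[0,a]$ if $\xi_t=1$ and on $(a,1]$ otherwise. This stream is in $\Dep_L$, and it is in $\Ind$ when $L=0$. Let $D=\sum_t\delta^{n-t}\xi_t$. At the final time $T_1$, the floor and Lemma~\ref{lem:burst} give
\begin{equation}\label{eq:T1}
\fdp_\delta(T_1)\ge\psi(D+\delta^n\FP,\ \delta^n\TP)\ge(1-\pi)G_r(D)-o_P(1).
\end{equation}
For $g$ as in Lemma~\ref{lem:limit}, we can choose $\xi$ with $\E g(D)\ge\M_L(g)-o(1)$. Indeed, a nearly optimal sequence can be padded at the front, or cut to its last $n$ terms at a cost $O(\delta^n)$.

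Take $L=0$ and $g=G_r$. The worst-case FDR is at least $(1-\pi)\E G_r(D_\theta)-o(1)$. Since $\pi$ and $r>0$ are arbitrary and $G_r$ is continuous in $r$, Theorem~\ref{thm:frontind} follows.

\paragraph{Converse under dependence.}
Use the same stream with the given $L$ and with $g=\kappa\vee G_r$. Fix $x\in(0,1)$ and append $M=\lfloor xN\rfloor$ hypotheses, each independently non-null with probability $\pi$. Their null $p$-values are fresh uniform variables. Their non-null $p$-values are drawn from $F_1$ if $G_r(D)\le\kappa$, and from the uniform law otherwise. The stream is still in $\Dep_L$. Put $T=T_1+M$.

The event $G_r(D)\le\kappa$ is determined by the earlier $p$-values, and on it Lemma~\ref{lem:burst} applies to the appended part. The earlier true rejections have weight at most $r/F(b)$, which is bounded. So $\fdp_\delta(T)\ge(1-\pi)\kappa-o_P(1)$ on this event.

On the complementary event, the appended labels are independent of all $p$-values, decisions and earlier labels. By~\eqref{eq:blind}, the mean of $\fdp_\delta(T)$ over these labels is at least $(1-\pi)\delta^M\fdp_\delta(T_1)$, and $\delta^M\ge1-x$. Combining both cases with~\eqref{eq:T1},
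\[
\E[\fdp_\delta(T)]\ge(1-\pi)^2(1-x)\,\M_L(\kappa\vee G_r)-o(1).
\]
Since $\pi$, $x$ and $r>0$ are arbitrary, Theorem~\ref{thm:frontdep} follows. \qed

\subsection{Proofs of Corollaries~\ref{cor:ind} and~\ref{cor:dep}}\label{app:cor}

Let $D^*$ be the largest term of $D_\theta$. Then $\Prob\{D^*\le x\}=x^\theta$ on $[0,1]$, and $\E[D_\theta-D^*\mid D^*]=\theta D^*$.

\paragraph{Corollaries~\ref{cor:ind}(i) and~\ref{cor:dep}(ii).}
Let $\theta=y/\log(1/\eta)$ with $y>0$ fixed and $\eta\to0$. Then $D_\theta/D^*\to1$ in probability, so $\Prob\{D_\theta\le z\eta\}\to e^{-y}$ for every $z>0$. Thus $D_\theta/\eta$ tends in law to $0$ with probability $e^{-y}$ and to $\infty$ otherwise. By~\eqref{eq:G}, $\limsup\Phi_0\le1-(1-\kappa)e^{-y}$. Taking $r=z\eta$ gives
\[
\liminf\Phiind\ge1-e^{-y}+e^{-y}\kappa z/(z+1).
\]
Let $z\to\infty$ and use $\Phiind\le\Phi_0$. Both quantities tend to $1-(1-\kappa)e^{-y}$, which equals $\alpha$ at $y=\log\frac{1-\kappa}{1-\alpha}$. Both are non-decreasing in $\theta$, so the claims follow.

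\paragraph{Corollary~\ref{cor:ind}(ii).}
For the smoothed denominator, $G_r$ is concave. So $\E G_r(D_\theta)\le G_r(\theta)\le\kappa\vee\frac{\theta}{\theta+\eta}$, which proves the first claim. For $\kappa=\alpha$, dominated convergence gives $r(\E G_r(D_\theta)-\alpha)\to(1-\alpha)\theta-\alpha\eta$ as $r\to\infty$. This proves the second.

\paragraph{Corollary~\ref{cor:dep}(i).}
Theorem~\ref{thm:dep} and Lemma~\ref{lem:limit} give $\Phi_L\le\kappa+(1-\kappa)\theta I$. Every $0$-sequence is an $L$-sequence, so
\[
\Phi_L\ge\Phi_0\ge\E[\kappa\vee G_0(D^*)]=\kappa+\theta\int_0^1(G_0(x)-\kappa)_+\,x^{\theta-1}dx.
\]
The integral tends to $I$ as $\theta,\kappa\to0$, by dominated convergence.

\paragraph{Corollary~\ref{cor:dep}(iii).}
Since $D_\theta$ is unbounded, $\Phi_0(\theta,\alpha)\ge\E[\alpha\vee G_0(D_\theta)]>\alpha$. Rule~\eqref{eq:block} with $L=0$, $\theta=\alpha\eta$ and $\kappa=\alpha$ is monotone, and by Lemma~\ref{lem:budget} it satisfies~\eqref{eq:old} with the smoothed denominator. It has burst level $\alpha$, so it is not valid in $\Dep_0$ for $\delta$ near $1$. By the tower property, the offending streams are also super-uniform given the past rejections, which is the form of the assumption in~\cite{RKJC}. \qed

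\subsection{Proof of Proposition~\ref{prop:arb}}\label{app:arb}

The first claim follows from~\eqref{eq:floor} with $\xi_t=\ones\{t\in\nulls,\ p_t\le a\}$.

For the second, take $F$ and $b$ as in Lemma~\ref{lem:burst}. Fix $u_0\in(0,b)$, put $q=F(u_0)$, and take an integer $J\ge1/u_0$. Consider $J$ consecutive windows of length $\lfloor N\rfloor$, with each hypothesis independently non-null with probability $q$. Choose one window uniformly at random, and set all $p$-values outside it to $1$. Inside it, draw the $p$-values independently from $F$ conditioned on $[0,u_0]$ for non-nulls, and on $(u_0,1]$ for nulls.

Given the labels, a null $p$-value always exceeds $u_0$, and it is below $1$ with probability at most $1/J\le u_0$. It is therefore super-uniform.

The $p$-values in the chosen window are i.i.d.\ with law $F$. So~\eqref{eq:miss}, which does not involve the labels, applies. That window yields false rejections of weight at least $(1-q/F(b)-o_P(1))A$, and true rejections of weight at most $(q/F(b)+o_P(1))A$. Discounting to the final time multiplies both by a factor of at least $e^{-J}-o(1)$, while $A\to\infty$. The labels outside the window are independent of the decisions. By~\eqref{eq:blind} with $q$ in place of $\pi$, the mean FDP is at least $(1-q)(1-q/F(b))-o(1)$. Let $u_0\to0$. \qed

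\end{document}
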